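# A SHARP COMPLEXITY THRESHOLD FOR SPECTRAL $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted linear complementarity problems over a product of $N$ second-order cones, given a well-centered strictly feasible starting point. The matrix satisfies a spectral, scaling-invariant form of the $P_*(\kappa)$ condition. This is the usual condition on the orthant, and it is implied by the Cartesian $P_*(\kappa)$ condition. Let $\chi$ bound the ratio of the two eigenvalues in each block of the weight and of the initial Jordan product, and put $\beta=(\chi^{1/4}-1)/(\chi^{1/4}+1)$. For fixed $\kappa$ and $\chi$ with $(1+4\kappa)\beta^2<1$, a full-Newton step interior-point algorithm solves the problem to accuracy $\varepsilon$ in polynomial time, with $O(\sqrt N)$ iterations per digit. If $(1+4\kappa)\beta^2>1$, the problem is PPAD-hard at constant accuracy, although the unweighted problem with the same data has a unique solution and is solvable in polynomial time. The case of equality is left open. The hardness does not apply to the Cartesian subclass, on which the algorithm is polynomial for all fixed $\kappa$ and $\chi$.

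**Keywords.** Weighted linear complementarity problem; Second-order cone; Interior-point algorithm; Polynomial complexity; PPAD-hardness.

**2020 Mathematics Subject Classification.** 90C33, 90C51, 68Q17.

## 1. Introduction

Let $\mathcal K$ be a product of $N$ second-order cones with Jordan product $\circ$. Given a matrix $M$, a vector $q$ and a weight $w\in\mathcal K$, the *Weighted Linear Complementarity Problem (WLCP)* asks for $(x,s)$ such that

$$-Mx+s=q,\qquad x\circ s=w,\qquad x,s\in\mathcal K. \tag{1.1}$$

The choice $w=0$ gives the Linear Complementarity Problem (LCP). If all blocks have dimension one, $\mathcal K$ is the nonnegative orthant.

Potra [14] introduced weighted complementarity as a model for equilibrium problems. On the orthant, he showed in [14, 15] that interior-point methods (IPMs) for monotone and $P_*(\kappa)$-LCPs [7] extend to arbitrary weights. For the orthant LCP, the dependence on the handicap $\kappa$ was recently improved by E.-Nagy and Végh [5] and by Ma, Végh and Vladu [9].

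Over symmetric cones, Monteiro and Pang [10] and Yoshise [18] studied the weighted paths of monotone problems, and Chi, Gowda and Tao [2] proved existence theorems for the WLCP. Polynomial IPMs are known for unweighted Cartesian $P_*(\kappa)$ problems [8, 17].

Our starting point is the work of Chi, Lesaja and Wang [3]. They analyze a corrector-predictor IPM on the orthant through an effective handicap $\kappa'$, defined by

$$1+4\kappa'=(1+4\kappa)\,\frac{\max x^0s^0}{\min w},$$

and they ask for an extension to symmetric cones. Their formula suggests that uneven weights amplify the failure of monotonicity. Can this make the WLCP harder than the LCP? We show that it can when the unevenness lies *inside* a second-order cone, and we locate the transition exactly.

We work with *spectral $P_*(\kappa)$-matrices* (Definition 2.1). They are obtained by replacing the numbers $a_i(Ma)_i$ in the usual definition by the eigenvalues of $a\circ Ma$, and requiring invariance under primal-dual scaling. We write $\mathrm{WLCP}(\kappa,\chi)$ for the problem of finding a feasible pair with $\|x\circ s-w\|\le\varepsilon$ for such a matrix. A well-centered strictly feasible pair $(x^0,s^0)$ is given, and each block of $w$ and of $x^0\circ s^0$ has eigenvalue ratio at most $\chi$. Zero blocks of $w$ are allowed. Section 2.3 gives the details. Throughout,

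$$\gamma:=1+4\kappa,\qquad \beta:=\frac{\chi^{1/4}-1}{\chi^{1/4}+1},$$

and $\operatorname{cond}(x)$ is the largest eigenvalue ratio of a block of $x$.

**Theorem 1.1.** *Fix $\kappa\ge0$ and $\chi\ge1$.*

*(i) If $\gamma\beta^2<1$, then $\mathrm{WLCP}(\kappa,\chi)$ is solvable in polynomial time, using $O\big(\sqrt N\log(2N\operatorname{cond}(x^0)/\varepsilon)\big)$ full Newton steps.*

*(ii) If $\gamma\beta^2>1$, then $\mathrm{WLCP}(\kappa,\chi)$ is PPAD-hard. This holds for a constant $\varepsilon$, blocks of dimensions one and three, and instances with the following properties:*

- *the WLCP has an exact solution;*
- *the LCP with matrix $M$ has exactly one solution for every right-hand side;*
- *replacing $w$ by $0$ gives an instance of $\mathrm{WLCP}(\kappa,1)$, to which (i) applies.*

For $\kappa>0$, the critical eigenvalue ratio is therefore

$$\chi^*(\kappa)=\left(\frac{\sqrt{1+4\kappa}+1}{\sqrt{1+4\kappa}-1}\right)^4 .$$

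For example, $\chi^*(3/4)=81$ and $\chi^*(2)=16$. Every positive handicap is hard for some finite $\chi$, and every $\chi>1$ is hard for some finite handicap.

PPAD [13] is the class that captures the computation of Brouwer fixed points and Nash equilibria. Part (ii) thus says that the weight alone can turn a polynomially solvable LCP into a general equilibrium problem. By comparison, the $P$-matrix LCP on the orthant is not PPAD-hard, whatever its handicap, unless PPAD is contained in PLS [4]. To our knowledge, Theorem 1.1 is the first complexity separation between weighted and unweighted problems for a class of $P_*$ type.

We use several known ideas. The path is Potra's [14]. The scaling is that of Nesterov and Todd [12], up to a scalar in each block. Scaled linearizations of $x\circ s$ on second-order cones were studied by Monteiro and Tsuchiya [11], and an operator norm description of the handicap on the orthant appears in [9]. The new ingredients are the sharp estimate in Lemma 4.2 and a reduction built from its extremal case.

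Section 2 defines the problem, and Section 3 describes the algorithm. Sections 4 and 5 prove Theorem 1.1(i), and Section 6 proves Theorem 1.1(ii). Section 7 lists open questions.

*Conventions.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We write $a\preceq b$ if $b-a$ lies in the cone under consideration. Operations defined on one block act blockwise on $\mathcal K$.

## 2. The Problem

### 2.1. Second-order cones

We recall standard facts; see [1]. For $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}$, let

$$\lambda_\pm(x)=x_0\pm\|\bar x\|,\qquad \mathcal L^n=\{x:\lambda_-(x)\ge0\},\qquad x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x).$$

For $n=1$, the cone is a half-line and both eigenvalues equal $x_0$. We have $x=\lambda_+c_++\lambda_-c_-$ with $c_\pm=\frac12(1,\pm\bar x/\|\bar x\|)\in\mathcal L^n$. Any unit vector may replace $\bar x/\|\bar x\|$ if $\bar x=0$, and $c_\pm=\frac12$ if $n=1$. Every square $x\circ x$ lies in $\mathcal L^n$. Put

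$$e=(1,0),\qquad J=\operatorname{diag}(1,-I),\qquad \det x=x^TJx,\qquad x^{-1}=Jx/\det x .$$

A *scaling* is a positive multiple of a matrix $B$ with $B^TJB=J$ and $B\mathcal L^n=\mathcal L^n$. Scalings form a group closed under transposition, and

$$(Gx)^{-1}=G^{-T}x^{-1},\qquad \det(Gx)\det(G^{-T}s)=\det x\det s.$$

For interior $x$, there is a symmetric positive definite scaling $T_x$ with

$$T_xe=x,\qquad T_x^2=2xx^T-(\det x)J,\qquad T_xJT_x=(\det x)J. \tag{2.1}$$

The eigenvalues of $T_x$, and those of the symmetric map $s\mapsto x\circ s$, lie in $[\lambda_-(x),\lambda_+(x)]$.

We take $\mathcal K=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_N}$. The $i$th block of a vector $w$ is $w_i$, and its first coordinate is $w_{i0}$.

### 2.2. Spectral $P_*(\kappa)$-matrices

For a single block $y$, define

$$\Psi(y):=\frac12\sum_{\pm}\max\{\lambda_\pm(y),\gamma\lambda_\pm(y)\}=\max\{g^Ty:\ e\preceq g\preceq\gamma e\}. \tag{2.2}$$

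The two expressions agree because $g^Tc_\pm\in[\frac12,\frac\gamma2]$, and the maximum is attained by a combination of $c_+$ and $c_-$.

**Definition 2.1.** The matrix $M$ is a *spectral $P_*(\kappa)$-matrix* if, for every vector $a$ and all scalings $G_1,\dots,G_N$,

$$\sum_{i=1}^N\Psi\big((G_ia_i)\circ(G_i^{-T}(Ma)_i)\big)\ge0. \tag{2.3}$$

On the orthant, this is the definition in [7]. The Cartesian $P_*(\kappa)$ condition [8] reads

$$\sum_i\max\{a_i^T(Ma)_i,\ \gamma\,a_i^T(Ma)_i\}\ge0 .$$

It implies (2.3), as one sees by taking $g=e$ or $g=\gamma e$ in (2.2).

The algorithm uses only the following consequence of (2.3). It is the usual bound on scaled search directions, so Theorem 1.1 is unchanged if this bound is taken as the definition of the class.

**Lemma 2.1.** *Let $M$ satisfy (2.3), let $G$ be a blockwise scaling, and put $y=Ga$ and $v=G^{-T}Ma$. Then $\|y-v\|\le\sqrt\gamma\,\|y+v\|$.*

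*Proof.* We have $4\,y_i\circ v_i=(y_i+v_i)\circ(y_i+v_i)-(y_i-v_i)\circ(y_i-v_i)$, and both squares lie in the cone. By (2.2),
$$4\Psi(y_i\circ v_i)\le\gamma\|y_i+v_i\|^2-\|y_i-v_i\|^2 .$$
Sum over $i$. □

The next lemma will let us verify (2.3) at a single scaling.

**Lemma 2.2.** *Let $a,v$ be single blocks with $\bar a,\bar v$ linearly dependent. Then $\Psi((Ga)\circ(G^{-T}v))\ge\Psi(a\circ v)$ for every scaling $G$.*

*Proof.* For arbitrary $a,v$ and $y=a\circ v$, expansion gives

$$y_0=a^Tv,\qquad \|\bar y\|^2=(a^Tv)^2-\det a\det v+\big[\|\bar a\|^2\|\bar v\|^2-(\bar a^T\bar v)^2\big].$$

Scaling preserves $a^Tv$ and $\det a\det v$. The bracket is always nonnegative, and it vanishes for the given pair. Finally, for fixed $y_0$, convexity shows that $\Psi(y)$ is nondecreasing in $\|\bar y\|$. □

### 2.3. The central path

The admissible weights form the convex cone

$$\mathcal W_\chi:=\{w\in\mathcal K:\ \lambda_+(w_i)\le\chi\lambda_-(w_i)\text{ for all }i\}.$$

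A pair is *feasible* if $s=Mx+q$ and $x,s\in\mathcal K$. It is *strictly feasible* if, in addition, both vectors are interior. An *$\varepsilon$-solution* is a feasible pair with $\|x\circ s-w\|\le\varepsilon$.

**Assumption.** The matrix $M$ is a spectral $P_*(\kappa)$-matrix, a strictly feasible pair $(x^0,s^0)$ is given, and both $w$ and $w^0:=x^0\circ s^0$ lie in $\mathcal W_\chi$.

An instance of $\mathrm{WLCP}(\kappa,\chi)$ consists of rational data $M,q,w,x^0$ and $\varepsilon\in(0,1]$ that are promised to satisfy the Assumption and the centering condition

$$1\le w^0_{i0}\le2,\qquad w_{i0}\le2\qquad(i=1,\dots,N). \tag{2.4}$$

The task is to find an $\varepsilon$-solution.

Following [14], we track feasible solutions of $x\circ s=w(t)$, where

$$w(t):=(1-t)w+tw^0\in\mathcal W_\chi,\qquad 0<t\le1.$$

Put $\nu:=\min_iw^0_{i0}$ and $\Gamma:=\|w^0-w\|/\nu$. Then $w_{i0}(t)\ge\nu t$ for every $i$. Condition (2.4) implies $\Gamma\le5\sqrt N$.

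## 3. The Full-Newton Step IPM

In Sections 3–5 we suppose that $\gamma\beta^2<1$, unless stated otherwise.

### 3.1. The search direction

For an interior block $x$ and any $w$, the equation $x\circ s=w$ has the unique solution

$$\sigma(x,w)=w_0x^{-1}+\frac{a-(a^Tx)x^{-1}}{x_0},\qquad a:=(0,\bar w). \tag{3.1}$$

Indeed, $x\circ x^{-1}=e$ and $x\circ a=(a^Tx)e+x_0a$.

We apply Newton's method to the equivalent centrality equation $s=\sigma(x,w(t))$. Differentiating $x\circ\sigma=w(t)$ leads to the system

$$\begin{aligned}-M\Delta x+\Delta s&=0,\\ \sigma(x,w(t))\circ\Delta x+x\circ\Delta s&=w(t)-x\circ s.\end{aligned} \tag{3.2}$$

**Proximity measure.** For interior $x$ and $s=Mx+q$, let

$$r:=T_x\big(s-\sigma(x,w(t))\big),\qquad \delta(x,t):=\Big(\frac1{\nu t}\sum_i\frac{\|r_i\|^2}{w_{i0}(t)}\Big)^{1/2}.$$

Then $\delta(x^0,1)=0$.

### 3.2. The algorithm

The parameters are

$$\Lambda:=\chi^2\,\frac{1+\sqrt\gamma}{1-\beta\sqrt\gamma},\qquad \tau:=\frac1{540\Lambda^2},\qquad\theta:=\frac{\tau}{16(1+\Gamma)}. \tag{3.3}$$

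> **Algorithm 1.**
> **Input:** $M,q,w$, the pair $(x^0,s^0)$, and an accuracy $\varepsilon>0$.
> Set $(x,s):=(x^0,s^0)$ and $t:=1$.
> **while** $\|x\circ s-w\|>\varepsilon$ **do**
> 1. If $t\|w^0-w\|>\varepsilon/2$, set $t:=(1-\theta)t$.
> 2. Solve (3.2).
> 3. Set $(x,s):=(x+\Delta x,\ s+\Delta s)$.

## 4. Analysis of the Algorithm

The first two lemmas concern one block and do not involve $M$ or $\kappa$. For interior $x$, define

$$\hat\sigma(y):=T_x\sigma(T_xy,w),\qquad D:=-\hat\sigma'(e),\qquad p:=\bar x/x_0 .$$

**Lemma 4.1.** *Write $T_x(0,\bar w)=x_0\hat a$ with $\hat a=(\hat a_0,z)$. Then $\hat a_0=p^Tz$ and*

$$\|z\|^2-(p^Tz)^2=\|\bar w\|^2(1-\|p\|^2),\qquad\|z\|\le\|\bar w\|, \tag{4.1}$$

$$\hat\sigma(e)=(w_0,z),\qquad Du=\big(w_0u_0+z^T\bar u,\ \ (w_0-p^Tz)\bar u+(u_0+p^T\bar u)z\big). \tag{4.2}$$

*If $w\in\mathcal L^n$ and $\|u\|\le1/8$, then*

$$\|\hat\sigma(e+u)-\hat\sigma(e)+Du\|\le448\,w_0\|u\|^2. \tag{4.3}$$

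*Proof.* Evaluate $T_xJT_x=(\det x)J$ on the pairs $(e,a)$ and $(a,a)$, where $a=(0,\bar w)$. This gives $\hat a_0=p^Tz$ and the equality in (4.1). The inequality follows from $(p^Tz)^2\le\|p\|^2\|z\|^2$ and $\|p\|<1$.

By (3.1),

$$\hat\sigma(y)=w_0y^{-1}+\frac{\hat a-(\hat a^Ty)y^{-1}}{y_0+p^T\bar y}.$$

The derivative of $y^{-1}$ at $e$ is $-I$, which yields (4.2).

Now let $w\in\mathcal L^n$, and let $y=e+u$ with $u$ complex and $\|u\|\le1/4$. Then

$$|\det y|\ge\tfrac7{16},\qquad\|y^{-1}\|\le3,\qquad|y_0+p^T\bar y|\ge0.64,\qquad\|\hat a\|\le\sqrt2\,w_0 .$$

Hence $\|\hat\sigma(y)\|\le14w_0$. By Cauchy's estimate, the Taylor term of degree $j$ has norm at most $14w_0(4\|u\|)^j$. Summing over $j\ge2$ proves (4.3). □

The following estimate determines the threshold.

**Lemma 4.2.** *Let $w\in\mathcal W_\chi$ and $w_0>0$. There is a scaling $G$ with $\|G\|\le\chi/\sqrt{w_0}$ such that $\widetilde D:=G^TDG$ satisfies*

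$$\|(I-\widetilde D)y\|\le\beta\|(I+\widetilde D)y\|\quad\text{for all }y. \tag{4.4}$$

*Proof.* Since $D$ is linear in $w$, we may assume $w_0=1$. If $z=0$, then $D=I$ and we take $G=I$. Otherwise write

$$\|z\|=\tanh\alpha,\qquad\|\bar w\|=\tanh\alpha_1,\qquad 0<\alpha\le\alpha_1\le\tfrac12\log\chi,$$

and put $c=\cosh\alpha$ and $C=\cosh\alpha_1$. Choose orthonormal coordinates in which $z=(\tanh\alpha,0,\dots)$ and $p=(p_1,p_2,0,\dots)$. For $n=2$, put $p_2=0$ and omit the missing coordinates.

By (4.2), on the coordinates $0,1,2$ we have

$$cD=\begin{pmatrix}\cosh\alpha&\sinh\alpha&0\\ \sinh\alpha&\cosh\alpha&p_2\sinh\alpha\\0&0&d\end{pmatrix},\qquad d:=c-p_1\sinh\alpha .$$

On the remaining coordinates, $cD=dI$. Let $B$ be the hyperbolic rotation through $-\alpha/2$ in the coordinates $0,1$, and set $G=c^{1/2}d^{-1/4}B$. Since $|\log d|\le\alpha$, we have $\|G\|^2\le\exp(5\alpha/2)\le\chi^2$.

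The matrix $\widetilde D$ is orthogonally similar to a direct sum of scalars $d^{\pm1/2}$ and the matrix

$$E=\begin{pmatrix}d^{-1/2}&\phi\\0&d^{1/2}\end{pmatrix},\qquad \phi\ge0,\qquad\phi^2=\frac{c\,p_2^2\sinh^2\alpha}{d}. \tag{4.5}$$

The scalars are eigenvalues of $E$. It therefore suffices to bound the norm of $(I-E)(I+E)^{-1}$ by $\beta_1:=\tanh(\alpha_1/4)$, because $\beta_1\le\beta$.

Put $h=(d^{1/2}+d^{-1/2})/2$. The singular values of $(I-E)(I+E)^{-1}$ have product $(h-1)/(h+1)$ and difference $\phi/(h+1)$. The larger one is thus at most $\beta_1$ exactly when

$$(h+1)\beta_1^2-\phi\beta_1-(h-1)\ge0 .$$

After division by $1-\beta_1^2$, this becomes

$$h+\tfrac12\phi\sinh(\alpha_1/2)\le\cosh(\alpha_1/2). \tag{4.6}$$

Equation (4.1) and the definition of $d$ give, respectively,

$$p_2^2=(1-p_1^2)\frac{C^2-c^2}{c^2(C^2-1)},\qquad(1-p_1^2)\sinh^2\alpha=4d\Big(\frac{c+1}2-h^2\Big).$$

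Substituting into (4.5), we obtain

$$\tfrac14\phi^2\sinh^2(\alpha_1/2)=\Big(\frac{c+1}2-h^2\Big)\ell,\qquad \ell:=\frac{C^2-c^2}{2c(C+1)}.$$

Since $2c(C+1)-(C+c)(c+1)=(c-1)(C-c)\ge0$, we have $\ell\le(C-c)/(c+1)$. By the Cauchy–Schwarz inequality, the left side of (4.6) is at most

$$\sqrt{\tfrac{c+1}2(1+\ell)}\le\sqrt{\tfrac{C+1}2}=\cosh(\alpha_1/2).\qquad\square$$

We now combine this estimate with the handicap.

**Lemma 4.3.** *For interior $x$ and $s=Mx+q$, system (3.2) has a unique solution. The vector $u=T_x^{-1}\Delta x$ satisfies*

$$\Big(\sum_iw_{i0}(t)\|u_i\|^2\Big)^{1/2}\le\Lambda\sqrt{\nu t}\;\delta(x,t). \tag{4.7}$$

*In particular, $\|u_i\|\le\Lambda\delta(x,t)$ for every $i$.*

*Proof.* Apply Lemma 4.2 to every block with weight $w(t)$. Put

$$y=G^{-1}u,\qquad v=G^TT_x\Delta s,\qquad\tilde r=G^Tr .$$

The second equation of (3.2) is equivalent to $T_x\Delta s+Du=-r$, that is, to $v=-\widetilde Dy-\tilde r$. Let $Y=\|(I+\widetilde D)y\|$. Lemma 2.1, applied with the scaling $(T_xG)^{-1}$, and (4.4) give

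$$Y-\|\tilde r\|\le\|y-v\|\le\sqrt\gamma\,\|y+v\|\le\sqrt\gamma\,(\beta Y+\|\tilde r\|).$$

Also $2\|y\|\le(1+\beta)Y$. Hence

$$\|y\|\le Y\le\frac{1+\sqrt\gamma}{1-\beta\sqrt\gamma}\,\|\tilde r\|.$$

Using $\|G_i\|\le\chi/\sqrt{w_{i0}(t)}$ on both sides proves (4.7). The same argument with zero right-hand side shows that the system is nonsingular. □

**Lemma 4.4.** *Let $\delta=\delta(x,t)\le\tau/4$. Then $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ is strictly feasible, and*

$$\delta(x^+,t)\le\delta^2/\tau,\qquad\operatorname{cond}(x^+)\le\tfrac32\operatorname{cond}(x).$$

*Proof.* Lemma 4.3 gives $\|u_i\|\le1/8$, so the eigenvalues of $e+u_i$ lie in $[0.82,1.18]$. Since $x^+=T_x(e+u)$, we get $0.82\,x\preceq x^+\preceq1.18\,x$. Thus $x^+$ is interior, and the bound on $\operatorname{cond}(x^+)$ holds.

The Newton equation gives

$$T_x\big(s^+-\sigma(x^+,w(t))\big)=-\big(\hat\sigma(e+u)-\hat\sigma(e)+Du\big).$$

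By (2.1), $T_{x^+}^2=T_xT_{e+u}^2T_x$. Together with (4.3), this bounds the new residual by $\|r_i^+\|\le540\,w_{i0}(t)\|u_i\|^2$. Now (4.7) yields

$$\delta(x^+,t)\le540\Lambda^2\delta^2=\delta^2/\tau .$$

Finally, $\|r_i^+\|\le\tau w_{i0}(t)$. By Lemma 4.1, the $i$th block of $T_{x^+}s^+$ has smallest eigenvalue at least

$$\lambda_-(w_i(t))-\sqrt2\,\|r_i^+\|\ge\big(1/\chi-\sqrt2\,\tau\big)w_{i0}(t)>0 .$$

Hence $s^+$ is interior. □

**Lemma 4.5.** *For $t^+=(1-\theta)t$, we have $\delta(x,t^+)\le(\delta(x,t)+\theta\Gamma)/(1-\theta)$.*

*Proof.* The map $w\mapsto T_x\sigma(x,w)$ is linear, and it has norm at most one by (4.1) and (4.2). Therefore $r$ changes by at most $\theta t\|w^0-w\|=\theta\Gamma\nu t$ in norm. Also $w_{i0}(t^+)\ge(1-\theta)w_{i0}(t)\ge(1-\theta)\nu t$. The claim follows from the definition of $\delta$. □

**Corollary 4.1.** *Algorithm 1 is well defined. Every iterate is strictly feasible and satisfies $\delta(x,t)\le\tau/8$.*

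*Proof.* If $\delta\le\tau/8$, then $\delta\le\tau/4$ after the update of $t$, and $\delta\le\tau/16$ after the Newton step. □

## 5. Polynomial Iteration Bound

**Theorem 5.1.** *Let the Assumption hold with $\gamma\beta^2<1$. Put $R=2\operatorname{cond}(x^0)(\|w^0\|+\|w\|)$, and let $0<\varepsilon<R$. Then Algorithm 1 finds an $\varepsilon$-solution in at most*

$$2\Big\lceil8640\,\Lambda^2(1+\Gamma)\log\frac R\varepsilon\Big\rceil$$

*iterations.*

*Proof.* We have $x\circ s-w(t)=x\circ T_x^{-1}r$ and $\|r\|\le\delta\max_iw_{i0}(t)$. Hence

$$\|x\circ s-w\|\le t\|w^0-w\|+\operatorname{cond}(x)\,\delta\,(\|w^0\|+\|w\|). \tag{5.1}$$

Let $k=\lceil\theta^{-1}\log(R/\varepsilon)\rceil$. After $k$ iterations, the first term is at most $\varepsilon/2$, and $t$ no longer changes. By Lemma 4.4, each further iteration divides $\delta$ by at least $8$. After $2k$ iterations,

$$\operatorname{cond}(x)\,\delta\le\tau\operatorname{cond}(x^0)(9/32)^k\le\tau\operatorname{cond}(x^0)\,\varepsilon/R .$$

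The second term in (5.1) is then at most $\tau\varepsilon/2$. □

For $\chi=1$, we have $\Lambda^2=O(1+\kappa)$. Thus the classical bound of $O((1+\kappa)\sqrt N)$ iterations per digit holds for every spectral $P_*(\kappa)$-LCP with a start satisfying $w^0\in\mathcal W_1$ and (2.4).

*Proof of Theorem 1.1(i).* Under (2.4), we have $\Gamma\le5\sqrt N$ and $R\le12\sqrt N\operatorname{cond}(x^0)$. This gives the iteration bound.

For the bit complexity, replace $\Lambda$ and $\Gamma$ by rational upper bounds, so that (3.2) is a rational linear system. After each step, round $x$ and recompute $s=Mx+q$. Each step changes the eigenvalues of $x$ by at most a constant factor, so they stay in $[2^{-P},2^P]$ with $P$ polynomial in the input size. On this range, $\delta(\cdot,t)$ has a local Lipschitz constant $2^{\mathrm{poly}}$. Rounding to polynomially many bits therefore changes $\delta$ by an arbitrarily prescribed amount of the form $2^{-\mathrm{poly}}$. The slack in Corollary 4.1 and in the last line of the proof of Theorem 5.1 absorbs these errors. □

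**Remark 5.1.** For Cartesian $P_*(\kappa)$-matrices, the condition $\gamma\beta^2<1$ is unnecessary. Indeed, (4.4) implies $y_i^T\widetilde D_iy_i\ge\frac14(1-\beta^2)\|y_i\|^2$. In the proof of Lemma 4.3, the Cartesian inequality then gives

$$0\le-\tfrac14(1-\beta^2)\|y\|^2+\gamma\|y\|\,\|\tilde r\| .$$

Thus the whole analysis holds with $\Lambda=4\gamma\chi^2/(1-\beta^2)$.

## 6. Hardness Above the Threshold

In this section $\gamma\beta^2>1$.

### 6.1. A single block

For a weight proportional to $e$, the map $x\mapsto\sigma(x,w)$ reverses the order of the cone. For other weights it need not do so. The next lemma shows that, above the threshold, this failure can be detected within the handicap $\kappa$.

**Lemma 6.1.** *There are rational vectors $x^*,w^*,u,g$ in the interior of $\mathcal L^3$ such that $w^*\in\mathcal W_\chi$, $w^*_0=1$, $u\preceq g\preceq\gamma u$, and*

$$m:=\frac{d}{d\xi}\Big|_{\xi=0}g^T\sigma(x^*+\xi u,w^*)>0 .$$

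*Proof.* Take $w^*=(1,\tanh\alpha,0)$ and $x^*=(1,p_1,0)$. In the proof of Lemma 4.2, we then have $z=\bar w^*$ and $p_2=0$. Hence

$$\widetilde D=\operatorname{diag}(1/\rho,1/\rho,\rho),\qquad\rho^2=\cosh\alpha-p_1\sinh\alpha .$$

As $\alpha\uparrow\frac12\log\chi$ and $p_1\downarrow-1$, we have $\rho\to\chi^{1/4}$. We may therefore fix these parameters so that $\rho>1$ and $\gamma(\rho-1)^2>(\rho+1)^2$.

With $c_\pm=\frac12(1,0,\pm1)$, put

$$\tilde u=(\rho+1)c_++(\rho-1)c_-,\qquad\tilde g=(\rho+1)c_++\gamma(\rho-1)c_- .$$

Then $\widetilde D\tilde u=(\rho+1)c_+-(\rho-1)c_-$. The vectors $u=T_{x^*}G\tilde u$ and $g=T_{x^*}G\tilde g$ satisfy $u\preceq g\preceq\gamma u$, and

$$m=-\tilde g^T\widetilde D\tilde u=\tfrac12\big[\gamma(\rho-1)^2-(\rho+1)^2\big]>0 .$$

Move $g$ slightly toward $\frac12(1+\gamma)u$ to make both order inequalities strict. All the data can then be perturbed to rational vectors, keeping $w_0^*=1$. □

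We fix these vectors and put $s^*=\sigma(x^*,w^*)$ and $H=T_u^2$. The quantities $m$, $s^*$ and $H$ are rational.

### 6.2. The reduction

Rubinstein [16] proved the following. For some constant accuracy, it is PPAD-hard to find an approximate, and hence also a well-supported, Nash equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$.

Let player $j$ choose the first action with probability $(1+y_j)/2$, and write one sixth of the advantage of the second action as $(Ay+b)_j$. It follows that the problem below is PPAD-hard for a constant $\varepsilon_0>0$.

**Problem (E).** The input is a rational $n\times n$ matrix $A$ with absolute row and column sums at most $\frac12$, and a rational vector $b$ with $\|b\|_\infty\le\frac12$. Find $y\in[-1,1]^n$ such that

$$(Ay+b)_j>\varepsilon_0\ \Rightarrow\ y_j=-1,\qquad (Ay+b)_j<-\varepsilon_0\ \Rightarrow\ y_j=1 .$$

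Let $h>0$ be a sufficiently small rational constant, and put $\eta=\varepsilon=h^3$. The choice of $h$ and all constants in $O(\cdot)$ below depend only on the data of Lemma 6.1 and on $\varepsilon_0$.

For each $j$, we introduce a block $(x_j,s_j)$ over $\mathcal L^3$ with weight $w^*$, and two half-line blocks $(x_j^\pm,s_j^\pm)$ with weight zero. We connect them through an auxiliary vector $\xi\in\mathbb R^n$:

$$x_j=x^*+\xi_ju+\eta H\big(s_j-(x^*)^{-1}\big), \tag{6.1}$$

$$x_j^\pm=h\pm\xi_j+\eta s_j^\pm, \tag{6.2}$$

$$g^T(s_j-s^*)+s_j^+-s_j^-=m(\xi+A\xi+hb)_j. \tag{6.3}$$

The term $m\xi$ makes the right side of (6.3) monotone in $\xi$. The weighted block will cancel exactly this term to first order.

**Lemma 6.2.** *Equations (6.1)–(6.3) are equivalent to $s=Mx+q$, where $M$ and $q$ are computable in polynomial time. The matrix $M$ is a spectral $P_*(\kappa)$-matrix, and its LCP has exactly one solution for every right-hand side.*

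*Proof.* Since $\|A\|\le\frac12$, equation (6.3) determines $\xi$ as an affine function of $s$. Hence $x=M's+q'$ for some $M'$ and $q'$.

Let $a=M'v$. Then $(a,v)$ and some vector $\xi$ satisfy the homogeneous versions of (6.1)–(6.3). Put

$$\tilde v_j=T_uv_j,\qquad\tilde a_j=T_u^{-1}a_j=\xi_je+\eta\tilde v_j .$$

Lemma 2.2 applies to this pair. Since $e\preceq T_u^{-1}g\preceq\gamma e$, formula (2.2) gives, for every scaling $G$,

$$\Psi\big((Ga_j)\circ(G^{-T}v_j)\big)\ge\Psi(\xi_j\tilde v_j+\eta\,\tilde v_j\circ\tilde v_j)\ge\xi_jg^Tv_j+\eta\|\tilde v_j\|^2 .$$

On the half-lines, $\Psi(a_j^\pm v_j^\pm)\ge\pm\xi_jv_j^\pm+\eta(v_j^\pm)^2$. Summing and using (6.3), we find that the total of the $\Psi$-terms is at least

$$m\,\xi^T(I+A)\xi+\eta\sum_j\big(\|\tilde v_j\|^2+(v_j^+)^2+(v_j^-)^2\big), \tag{6.4}$$

which is positive for $v\ne0$. Thus $M'$ is invertible, and $M=(M')^{-1}$ satisfies (2.3) strictly for $a\ne0$.

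In particular, $a\circ Ma\preceq0$ implies $a=0$. This is the Jordan $P$-property, which implies solvability of the LCP for every right-hand side [6].

For uniqueness, let $(a,v)$ be the difference of two solutions $(x,s)$ and $(x',s')$. In block $j$, the vectors $T_u^{-1}x_j$ and $\eta T_us_j$ are orthogonal elements of $\mathcal L^3$. They are therefore the positive and negative parts of their difference. The corresponding difference for $(x',s')$ differs from this one by $\xi_je$, so the two have common spectral vectors $c_\pm$. Comparing eigenvalues gives $\tilde a_j\circ\tilde v_j\preceq0$. Also $a_j^\pm v_j^\pm\le0$. By (6.4), $v=0$, and hence $a=0$. □

**Lemma 6.3.** *The constructed WLCP has an explicit strictly feasible point satisfying (2.4), with $w^0\in\mathcal W_1$. It also has an exact solution.*

*Proof.* Take $\xi=0$, $x_j=x^*$ and $s_j=(x^*)^{-1}$, so that $x_j\circ s_j=e$. Equation (6.3) prescribes $s_j^+-s_j^-=O(1)$. Let the smaller of these two numbers be $1/h$. By (6.2), $1\le x_j^\pm s_j^\pm\le1+O(h)\le2$. This proves the first claim.

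For the second, fix a closed ball $\mathcal B$ centered at $x^*$ in the interior of $\mathcal L^3$. Given $(\xi,x_1,\dots,x_n)\in[-2h,2h]^n\times\mathcal B^n$, put

$$s_j=\sigma(x_j,w^*)\in\mathcal L^3,\qquad s_j^\pm=\eta^{-1}\max\{\mp\xi_j-h,0\}.$$

With $x_j^\pm$ defined by (6.2), the half-line blocks are nonnegative and complementary. Let $F_j$ be the left side of (6.3) minus its right side.

Map $x_j$ to the right side of (6.1), and map $\xi_j$ to the projection of $\xi_j+F_j$ onto $[-2h,2h]$. For small $h$, this is a continuous self-map, so it has a fixed point. At $\xi_j=\pm2h$, we have $F_j=\mp h^{-2}+O(1)$. The fixed point therefore has $|\xi_j|<2h$ and $F_j=0$ for every $j$, and it solves the WLCP. □

**Lemma 6.4.** *Let $(x,s)$ be feasible, with every block of $x\circ s-w$ of norm at most $\varepsilon$. Then a solution of (E) can be computed from $(x,s)$ in polynomial time.*

*Proof.* If $\xi_j\ge-2h$, then (6.1) and $Hs_j\succeq0$ give $x_j\succeq x^*/2$. Since $x_j^Ts_j\le2$, it follows that

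$$\xi_j\ge-2h\quad\Longrightarrow\quad\|s_j\|=O(1). \tag{6.5}$$

We claim that $\|\xi\|_\infty\le2h$. Otherwise, choose $j$ with $|\xi_j|=\|\xi\|_\infty>2h$. The right side of (6.3) then has the sign of $\xi_j$.

- If $\xi_j>2h$, then $x_j^+\ge h$ gives $s_j^+\le h^2$, and $x_j^-\ge0$ gives $s_j^-\ge h^{-2}$. By (6.5), the left side of (6.3) is negative.
- If $\xi_j<-2h$, then likewise $s_j^-\le h^2$ and $s_j^+\ge h^{-2}$. Since $g^Ts_j\ge0$, the left side is positive.

Both cases are contradictory, which proves the claim.

Consequently, $x_j=x^*+\xi_ju+O(h^3)$ and $x_j\circ s_j=w^*+O(h^3)$. Taylor expansion of $s_j=\sigma(x_j,x_j\circ s_j)$ gives

$$g^T(s_j-s^*)=m\xi_j+O(h^2).$$

With $y'=\xi/h$, equation (6.3) becomes

$$s_j^+-s_j^-=mh(Ay'+b)_j+O(h^2). \tag{6.6}$$

One of $x_j^\pm$ is at least $h$, so one of $s_j^\pm$ is at most $h^2$. By (6.6), both are $O(h)$. Then (6.2) gives $|y_j'|\le1+O(h^3)$.

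If $(Ay'+b)_j>\varepsilon_0/2$, then $s_j^+\ge mh\varepsilon_0/4$. Hence $x_j^+=O(h^2)$ and $y_j'=-1+O(h)$. In this case, set $y_j=-1$. Symmetrically, if $(Ay'+b)_j<-\varepsilon_0/2$, then $y_j'=1+O(h)$, and we set $y_j=1$. In the remaining case, let $y_j$ be the projection of $y_j'$ onto $[-1,1]$.

For small $h$, we have $\|y-y'\|_\infty\le\varepsilon_0$, so $\|A(y-y')\|_\infty\le\varepsilon_0/2$. Thus $y$ solves (E). □

*Proof of Theorem 1.1(ii).* Lemmas 6.2 and 6.3 produce a solvable instance of $\mathrm{WLCP}(\kappa,\chi)$ with $\varepsilon=h^3$. By Lemma 6.4, every $\varepsilon$-solution yields a solution of (E). Unique solvability of the LCP is part of Lemma 6.2. Since $w^0\in\mathcal W_1$, replacing $w$ by $0$ gives an instance of $\mathrm{WLCP}(\kappa,1)$. □

## 7. Conclusions

For spectral $P_*(\kappa)$-WLCPs over second-order cones with a well-centered start, the quantity

$$(1+4\kappa)\left(\frac{\chi^{1/4}-1}{\chi^{1/4}+1}\right)^2$$

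separates polynomial solvability from PPAD-hardness. Only the eigenvalue ratios within the blocks enter this threshold. The ratios between different blocks of the weight do not.

The cone $\mathcal L^3$ is isomorphic to the cone of $2\times2$ positive semidefinite matrices. Hence, unless PPAD has polynomial-time algorithms, the extension to symmetric cones proposed in [3] cannot be polynomial for all weights on the spectral class, even for an arbitrarily small fixed $\kappa>0$.

The following questions remain open.

(i) What is the complexity at $\gamma\beta^2=1$, and what is the best dependence of the iteration bound on $1-\gamma\beta^2$?

(ii) Where is the threshold for semidefinite blocks of order at least three?

(iii) Is $\mathrm{WLCP}(\kappa,\chi)$ in PPAD for all $\kappa$ and $\chi$?
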